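# Lifting the Monotonicity Ratio of a Submodular Function by Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for submodular maximization improve with the monotonicity ratio of the objective. We ask whether this ratio can be raised by discarding elements, and how much of the ground set must be given up. We show that every normalized non-negative submodular function on $n$ elements is $(1-\varepsilon)$-monotone on some subset of size $\Omega_\varepsilon(n)$. Under knapsack costs the answer changes. For any fixed $0\le m<m'<1$, the fraction of the total cost that can be kept while raising the ratio from $m$ to $m'$ is $\Theta(1/\log n)$ in the worst case. Likewise, $\Theta(\log n)$ parts are sufficient, and sometimes necessary, to partition the ground set into $m'$-monotone sets. We also give a polynomial-time filter that is worst-case optimal up to a polylogarithmic factor.

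## 1 INTRODUCTION

Monotone submodular functions admit better and simpler maximization algorithms than general ones. The monotonicity ratio $m$ (Iyer, 2015; Mualem and Feldman, 2022) interpolates between the two classes. Cheng and Tang (2026) use it to analyze five greedy algorithms under a knapsack constraint.

Their work uses three devices to make an objective behave more monotonically. None is guaranteed to raise its ratio.

- The *positive-marginal filter* makes the objective increase along one chain of solutions only.
- The *residual lift* certifies the ratio $m+(m^2-m)/(\lambda-m)$ for a residual function, which is never above $m$.
- *Sampling* at rate $p$ ensures that any one set loses at most a $p(1-m)$ fraction of its value, in expectation, when the sample is added. Yet for the cut function of $n/2$ disjoint arcs, a constant-rate sample contains an arc with high probability, and then its ratio is $0$.

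This suggests a question. **Can a filter raise the monotonicity ratio itself while keeping a large part of the ground set?**

Call $P\subseteq V$ an *$m$-monotone set* if $f(B)\ge mf(A)$ for all $A\subseteq B\subseteq P$. On such a set, every guarantee for $m$-monotone functions applies, whatever the algorithm and the constraint.

To our knowledge, the question has not been studied. The closest result is a theorem of Ball (see Bourgain and Tzafriri, 1989; Alon, 2006), which underlies majority colourings (Girão et al., 2017). It splits the vertices of any weighted digraph into $\lceil 2/\varepsilon\rceil$ parts so that each vertex sends at most an $\varepsilon$ fraction of its out-weight into its own part. These parts are $(1-\varepsilon)$-monotone for the directed cut function. Together with the paving theorem for matrices (Marcus et al., 2015), this might suggest that a bounded number of parts always suffices.

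Other related work has different goals. Bérczi et al. (2024) decompose the function, rather than its ground set, into monotone pieces. Kuhnle (2026) prunes the ground set to preserve the optimum.

**Our contributions.** We use two techniques. 1) *Closure search* shows that a random sample that is far from monotone would reveal its own hidden elements too cheaply. 2) *Multi-scale recovery gadgets* let one element erase most of the value of some subset of every dense set. The first technique gives the following theorem.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$, every non-negative submodular function on $n$ elements with $f(\emptyset)=0$ has a $(1-\varepsilon)$-monotone set of size $\Omega\big(\varepsilon^2n/\log^2(2/\varepsilon)\big)$.* (See Corollary 3.1.1.)

The second shows that non-uniform costs change the answer, and that Ball's theorem does not extend to submodular functions.

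**Theorem 1.2.** *Fix $0\le m<m'<1$. In the worst case over $m$-monotone submodular functions on $n$ elements with $f(\emptyset)=0$, a partition into $m'$-monotone sets needs $\Theta(\log n)$ parts. In the worst case over costs as well, the most expensive $m'$-monotone set has a $\Theta(1/\log n)$ fraction of the total cost.* (See Corollary 3.1.1 and Theorem 3.3.)

| Quantity | Always achievable | Worst-case limit |
|---|---|---|
| Elements kept | $\Omega_\varepsilon(n)$ | $1+\varepsilon n$ |
| Elements kept in polynomial time | $\Omega(\varepsilon n/\log^3 n)$ | $1+\varepsilon n$ |
| Fraction of cost kept | $\Omega_\varepsilon(1/\log n)$ | $O_\varepsilon(1/\log n)$ |
| Parts in a partition | $O_\varepsilon(\log n)$ | $\Omega_\varepsilon(\log n)$ |

Table 1: Filtering down to $(1-\varepsilon)$-monotone sets. The limit $1+\varepsilon n$ comes from the function with $f(S)=1-(|S|-1)/(n-1)$ for $S\ne\emptyset$.

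## 2 PRELIMINARIES

Throughout, $|V|=n\ge2$, and $f:2^V\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$. Such a function is subadditive. It is *$m$-monotone* if $V$ is an $m$-monotone set. Logarithms are in base 2. A *$p$-sample* of a set contains each of its elements independently with probability $p$.

We use three standard facts.

- **(F1)** A $p$-sample $A'$ of $A$ satisfies $\mathbb E f(A')\ge pf(A)$ (Feige et al., 2011).
- **(F2)** Submodular functions can be minimized in polynomial time. For any $X\subseteq V$, one can also compute in polynomial time the *minimum-norm base* $y\in\mathbb R^X$. It satisfies $y(A)\le f(A)$ for all $A\subseteq X$, with equality on every set $\{a:y_a\le\alpha\}$ (Fujishige, 2005).
- **(F3)** A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\Pr[\Sigma\ge t]\le2^{-t}$ for $t\ge6\,\mathbb E\Sigma$.

For $A\subseteq D\subseteq V$, let
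$$G_D(A):=\min\{f(S):A\subseteq S\subseteq D\}.$$
For $\tau>0$, the *closure* $C^D_\tau(A)$ is the smallest minimizer of $f(S)+\tau|S|$ over $A\subseteq S\subseteq D$. It exists because minimizers are closed under intersection. The *charge* of $h\in D\setminus A$ is
$$x^D(A,h):=\sup\{\tau>0:h\in C^D_\tau(A)\},\qquad \sup\emptyset:=0.$$
The charges divide the largest possible loss of $A$ among the elements that cause it (Lemma B.1).

## 3 THEORETICAL RESULTS

### 3.1 Sample and Filter

Fix $\varepsilon\in(0,1)$. Let $k=\Theta(\log(2/\varepsilon))$ be the least positive integer with $2^k\ge32k/\varepsilon^2$, and let $\delta:=\varepsilon/(4k)$.

Let $P\subseteq R\subseteq V$, and let $H$ be a $\delta$-sample of $R$. A *certificate* for $P$ is a set $A\subseteq P$ together with a vector $w\ge0$ supported on $P$ such that:

1. $f(A')\le f(A)$ for all $A'\subseteq A$;
2. $w(P)\ge\varepsilon f(A)/2>0$;
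3. $\Pr[x^R(A\setminus H,h)\ge w_h\mid h\in H]\ge1/2$ for all $h\in P$.

Every $P$ that is not $(1-\varepsilon)$-monotone has a certificate (Lemma C.1).

**Algorithm 1** Sample and Filter

1. Let $R$ be a $p$-sample of $V$. Set $P\leftarrow R$ and $z\leftarrow0\in\mathbb R^R$.
2. For $j=1,2,\dots$, while $P$ is not $(1-\varepsilon)$-monotone:
   - choose a certificate $(A_j,w^j)$ for $P$ by a fixed rule;
   - let $t_j$ be the largest $t$ with $z+tw^j\le\mathbf 1$;
   - set $z\leftarrow z+t_jw^j$ and $P\leftarrow\{h\in R:z_h<1\}$.
3. Return $P$.

Each iteration deletes an element, so the procedure ends with a $(1-\varepsilon)$-monotone set. It serves as an existence proof and is not claimed to be efficient.

**Theorem 3.1.** *For all $0<p\le1/2$ and $L\ge2$, Algorithm 1 satisfies*
$$\mathbb E|R\setminus P|\le\frac{pn}{\varepsilon}\Big(192Lp+\frac{64k\log L}{L}\Big).$$

*Proof sketch.* Hide a random part $H$ of the sample. The certificates yield short advice with which a search finds many deleted elements of $H$ while testing few other elements. Since $H$ is random, few elements can have been deleted. Appendix C contains the proof. ∎

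**Corollary 3.1.1.** *There is a $(1-\varepsilon)$-monotone set of size $\Omega(\varepsilon^2n/k^2)$. Moreover, $V$ can be partitioned into $O(k^2\varepsilon^{-2}\log n)$ sets that are $(1-\varepsilon)$-monotone. For any costs, one of them has an $\Omega_\varepsilon(1/\log n)$ fraction of the total cost.*

*Proof.* Choose $L=\Theta(k^2/\varepsilon)$ with $64k\log L/L\le\varepsilon/4$, and let $p=\varepsilon/(768L)$. Then $\mathbb E|P|\ge pn/2$. For the partition, apply this repeatedly to the remaining elements. ∎

### 3.2 A Polynomial-Time Filter

Assume $n\ge16$ and $\varepsilon\ge1/n$, since otherwise a singleton meets the bound below. Let $\kappa:=\varepsilon/(16\log n)$ and $p:=\kappa/(100\log n)$.

**Algorithm 2** Closure Filter

1. Let $R$ be a $p$-sample of $V$, and let $R_1\leftarrow\{a\in R:G_R(\{a\})\ge f(a)/2\}$.
2. Compute the minimum-norm base $y$ of $f$ on $R_1$. The *class* of an element $a$ with $y_a>0$ is $\lceil\log y_a\rceil$. Let $T_i\leftarrow\{a\in R_1:y_a\le2^i\}$.
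3. Let $R_2$ consist of those $h\in R_1$ with $h\notin C^V_{\kappa2^i}(T_i\setminus\{h\})$ for every class $i$ that occurs.
4. Find the most common residue modulo $\lceil5\log n\rceil$ among the classes of the elements of $R_2$. Return the set $P$ of elements of $R_2$ that have this residue or have $y_a=0$.

**Theorem 3.2.** *Algorithm 2 runs in polynomial time given a value oracle. Its output is $(1-\varepsilon)$-monotone with probability at least $1-n^{-2}$, and $\mathbb E|P|=\Omega(\varepsilon n/\log^3n)$.*

The proof is in Appendix D.

### 3.3 Impossibility Results

**Theorem 3.3.** *Fix $0\le m<m'<1$. For every $n$ there are an $m$-monotone submodular function and positive costs $c$ such that every $m'$-monotone set $P$ has $c(P)=O(c(V)/\log n)$. Hence a partition into such sets needs $\Omega(\log n)$ parts.*

*Proof sketch.* The ground set has $\Theta(\log n)$ levels of doubling size and equal total cost. Gadgets force the smaller of the densities of $P$ in two levels to decay exponentially with their distance. The densities therefore have a bounded sum. Appendix E contains the proof. ∎

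An *oblivious filter of quality $\gamma$* is a random $m'$-monotone set $P$ whose distribution depends only on $f$, and which satisfies, for every knapsack constraint $(c,b)$,
$$\mathbb E\max\{f(S):S\subseteq P,\ c(S)\le b\}\ge\gamma\max\{f(S):c(S)\le b\}.$$

**Corollary 3.3.1.** *For fixed $0\le m<m'<1$, the best quality attainable for all $m$-monotone submodular functions is $\Theta(1/\log n)$.*

## 4 DISCUSSION

For fixed $\varepsilon$, our existence bounds are tight up to constant factors. Two gaps remain. The fraction of elements that can be kept lies between about $\varepsilon^2/\log^2(2/\varepsilon)$ and $\varepsilon$. We also do not know whether a set of linear size can be found in polynomial time.

These results are structural and do not improve the approximation ratio for a single given knapsack instance. Corollary 3.3.1 instead gives the price of restoring near-monotonicity once, before the constraint is known.

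## 5 CONCLUSIONS

Filtering can raise the monotonicity ratio to any constant below one. It keeps a constant fraction of the elements, but in the worst case only a $\Theta(1/\log n)$ fraction of a knapsack cost.

# Supplementary Materials

## A Discussion of the Techniques

Several ingredients come from earlier work.

- Closures and charges are a form of the principal partition (Fujishige, 2005).
- Splitting a sample to decouple it follows Bourgain and Tzafriri.
- Showing that a bad sample has a short description is in the spirit of Alweiss et al. (2021) and Park and Pham (2024).
- Appendix D uses the leave-one-out argument of Gärtner and Welzl (2001).
- Lemma E.1 combines a predimension (Hrushovski, 1993) with truncation over an expander (Balcan and Harvey, 2018). It imitates a locally decodable code (Katz and Trevisan, 2000).

The main difficulty in Theorem 3.1 is that charges occur at unboundedly many scales. Lemma C.2 controls all scales with one potential, in the manner of Doob's maximal inequality. This is why no factor depending on $n$ is lost.

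## B A Useful Lemma

**Lemma B.1.** *Let $A\subseteq D$.*

*(a) If $A\subseteq A'\subseteq D'$, $D\subseteq D'$ and $\tau\ge\tau'$, then $C^D_\tau(A)\subseteq C^{D'}_{\tau'}(A')$. Hence charges are non-decreasing in $A$ and $D$.*

*(b) $\sum_{h\in D\setminus A}x^D(A,h)=f(A)-G_D(A)\le f(A)$.*

*(c) If $A\subseteq B\subseteq D$, then $f(A)-f(B)\le\sum_{h\in B\setminus A}x^D(A,h)$.*

*(d) If $Z\subseteq C^D_\tau(A)\setminus A$, then $G_{D\setminus Z}(A)\ge G_D(A)+\tau|Z|$.*

*Proof.* Write $f_\tau(S)=f(S)+\tau|S|$ and $C=C^D_\tau(A)$.

(a) Let $C'=C^{D'}_{\tau'}(A')$. Since $f_{\tau'}(C\cup C')\ge f_{\tau'}(C')$, submodularity gives $f_{\tau'}(C\cap C')\le f_{\tau'}(C)$. Hence $f_\tau(C\cap C')\le f_\tau(C)$, and minimality gives $C\subseteq C'$.

(b) The function $\tau\mapsto\min_{A\subseteq S\subseteq D}\{f(S)+\tau|S\setminus A|\}$ is piecewise linear and rises from $G_D(A)$ to $f(A)$. Its slope is $|C^D_\tau(A)\setminus A|$ almost everywhere. By (a), the integral of this slope is the sum of the charges.

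(c) Apply (b) with $B$ in place of $D$, and then (a).

(d) Let $S$ attain $G_{D\setminus Z}(A)$. Since $f_\tau(C)\le f_\tau(S\cap C)$,
$$G_D(A)\le f(S\cup C)\le f(S)+f(C)-f(S\cap C)\le f(S)-\tau|C\setminus S|.$$
Finally, $Z\subseteq C\setminus S$. ∎

## C Analysis of Sample and Filter

### C.1 Certificates

**Lemma C.1.** *If $P\subseteq R$ is not $(1-\varepsilon)$-monotone, then it has a certificate.*

*Proof.* Take $A\subseteq B\subseteq P$ with $f(B)<(1-\varepsilon)f(A)$, where $A$ maximizes $f$ over the subsets of $B$. This gives property 1.

For $h\in P$, let $X_h:=x^R(A\setminus(H\cup\{h\}),h)$, which is independent of the event $h\in H$. Let $w_h$ be a median of $X_h$, so that $\Pr[X_h\ge w_h]\ge1/2\ge\Pr[X_h>w_h]$. This gives property 3. By Lemma B.1(b) and property 1,
$$\delta\sum_{h\in P}\mathbb EX_h=\mathbb E\sum_{h\in H\cap P}x^R(A\setminus H,h)\le f(A).$$

Take independent copies $H^1,\dots,H^k$ of $H$, with corresponding variables $X^j_h$. Let $A^*:=A\setminus\bigcup_jH^j$. By (F1), $\mathbb Ef(A^*)\ge(1-\varepsilon/4)f(A)$.

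For $h\in B\setminus A^*$, Lemma B.1(a) gives $x^R(A^*,h)\le\min_jX^j_h$. For every $h\in P$,
$$\min_jX^j_h\le w_h+X^1_h\cdot\mathbf 1[X_h^j>w_h\text{ for all }j\ge2].$$
Lemma B.1(c) now yields
$$\tfrac34\varepsilon f(A)\le\mathbb E[f(A^*)-f(B)]\le w(P)+2^{1-k}f(A)/\delta\le w(P)+\tfrac14\varepsilon f(A).$$
This is property 2. ∎

### C.2 Closure Search

The search is used only in the analysis. It knows a set $U$ and can test elements for membership in a hidden set $H\subseteq V\setminus U$. A test is a *hit* if the element is in $H$, and a *miss* otherwise.

Its input is a chain $\cdots\subseteq U_{i-1}\subseteq U_i\subseteq\cdots\subseteq U$ with $U_i=\emptyset$ for all small $i$. Fix $i_0$ with $2^{i_0-1}>\max_Sf(S)$, and set $D_{i_0}:=V$. For $i=i_0,i_0-1,\dots$:

1. Test every untested element of $C^{D_i}_{2^{i-1}}(U_i)\setminus U$.
2. Let $Z_i$ be the set of misses of this round, and set $D_{i-1}:=D_i\setminus Z_i$.

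Nothing is tested once $U_i=\emptyset$, and $U\cup H\subseteq D_i$ holds throughout.

**Lemma C.2.** *Fix $U$, $H$ and rates $\nu_A\ge0$ for $A\subseteq U$. Let each $A$ arrive according to an independent Poisson process of rate $\nu_A$. Let $U_i$ be the union of the sets that arrive by time $2^i$. Then:*

*(a) each $h\in H$ is hit with probability at least $1-\exp\big(-\sum_A\nu_A\,x^{U\cup H}(A,h)\big)$;*

*(b) the expected number of misses is at most $2\sum_A\nu_Af(A)$.*

*Proof.* (a) With the stated probability, some $A$ arrives at a time $\tau<x^{U\cup H}(A,h)\le f(A)$. Take $i\le i_0$ with $2^{i-1}<\tau\le2^i$. By Lemma B.1(a),
$$h\in C^{U\cup H}_\tau(A)\subseteq C^{D_i}_{2^{i-1}}(U_i).$$

(b) Let $\Psi_i:=2^{-i}\,\mathbb E\,G_{D_i}(U_i)$. By subadditivity,
$$0\le\Psi_i\le2^{-i}\,\mathbb Ef(U_i)\le\sum_A\nu_Af(A).\tag{1}$$

Condition on the arrivals after time $2^i$, and on the number of arrivals of each set in $(0,2^i]$. This determines $U_i$, $D_i$ and $D_{i-1}$. Each arrival in $(0,2^i]$ still falls in either half of that interval independently and with equal probability. So $U_i$ is the union of two sets, each distributed as $U_{i-1}$.

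The function $G_{D_{i-1}}$ is subadditive because $f$ is. Together with Lemma B.1(d), this gives
$$2\,\mathbb E\,G_{D_{i-1}}(U_{i-1})\ge\mathbb E\,G_{D_{i-1}}(U_i)\ge\mathbb E\,G_{D_i}(U_i)+2^{i-1}\,\mathbb E|Z_i|.$$
Hence $\mathbb E|Z_i|\le2(\Psi_{i-1}-\Psi_i)$. Sum over $i$ and use (1). ∎

**Lemma C.3.** *Fix $U$, a countable family of chains, and a probability distribution $\pi$ on its index set. Let $H$ be a $q$-sample of $V\setminus U$ with $q\le1/4$. For any random index $\sigma$, which may depend on $H$, the search on chain $\sigma$ satisfies*
$$\mathbb E[\mathrm{hits}]\le4q\,\mathbb E[\mathrm{misses}]+\mathbb E\log(1/\pi(\sigma)).$$

*Proof.* For a fixed index $\alpha$, let $M_\alpha:=2^{\mathrm{hits}-4q\cdot\mathrm{misses}}$. Each test multiplies this quantity by a factor with conditional mean $2q+(1-q)2^{-4q}$. This mean is at most 1, because $2^{-4q}\le1-2q$ on $[0,1/4]$. Thus $\mathbb EM_\alpha\le1$, and
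$$\mathbb E[\pi(\sigma)M_\sigma]\le\sum_\alpha\pi(\alpha)\,\mathbb EM_\alpha\le1.$$
Jensen's inequality gives $\mathbb E\log(\pi(\sigma)M_\sigma)\le0$, as required. ∎

### C.3 Proof of Theorem 3.1

At termination we have $z\le\mathbf 1$, with equality on the deleted elements. By property 2 of certificates,
$$\sum_jt_jf(A_j)\le\frac{2|R|}\varepsilon,\qquad\sum_jt_jw^j_h=1\quad\text{for all }h\in R\setminus P.\tag{2}$$

Let $H$ be a $\delta$-sample of $R$, and let $U:=R\setminus H$. Given $U$, the set $H$ is a $q$-sample of $V\setminus U$, where
$$q=\frac{\delta p}{1-p+\delta p}\le2\delta p\le\frac14.$$

For $A\subseteq U$, define
$$\mu_A:=\sum_{j:\,A_j\setminus H=A}t_j,\qquad\bar\mu_A:=\mathbb E[\mu_A\mid U].$$
Given $(U,H)$, generate two independent families of Poisson arrivals: a *foreground* with rates $\mu$ and a *background* with rates $L\bar\mu$. Given $U$, the background is independent of $H$. Run the search on the chain of the combined arrivals, whose rates are $\nu=\mu+L\bar\mu$.

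**Hits.** For $h\in H\setminus P$, the exponent in Lemma C.2(a) is at least
$$\zeta_h:=\sum_jt_jw^j_h\cdot\mathbf 1\big[x^R(A_j\setminus H,h)\ge w^j_h\big].$$
By (2), $\zeta_h\in[0,1]$, so $h$ is hit with probability at least $\zeta_h/2$. Property 3 and (2) give $\mathbb E[\zeta_h\mid R,\ h\in H]\ge1/2$. Therefore
$$\mathbb E[\mathrm{hits}]\ge\frac\delta4\,\mathbb E|R\setminus P|.\tag{3}$$

**Misses.** Property 1 and (2) give $\sum_A\mu_Af(A)\le2|R|/\varepsilon$. By Lemma C.2(b),
$$\mathbb E[\mathrm{misses}]\le4(1+L)pn/\varepsilon\le6Lpn/\varepsilon.\tag{4}$$

**Advice.** For $a\in U$, let $\theta_a:=\sum_{A\ni a}\mu_A$ and $\bar\theta_a:=\mathbb E[\theta_a\mid U]$. Let $\tau_a$ and $\bar\tau_a$ be the first times at which a set containing $a$ arrives in the foreground and in the background. Given $(U,H)$, these are independent exponential variables with rates $\theta_a$ and $L\bar\theta_a$. Put
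$$\beta_a:=\lceil\log\bar\tau_a\rceil,\qquad\sigma_a:=\beta_a-\lceil\log\min\{\tau_a,\bar\tau_a\}\rceil\in\mathbb Z_{\ge0}.$$
If $\bar\theta_a=0$, then $a$ never arrives, and we put $\beta_a=\infty$ and $\sigma_a=0$. Since $U_i=\{a:\beta_a-\sigma_a\le i\}$, the background and $\sigma$ determine the chain.

For $j\ge1$, the event $\sigma_a\ge j$ implies $\tau_a<2^{1-j}\bar\tau_a$. Given $(U,H)$, this has probability at most $2^{1-j}\theta_a/(L\bar\theta_a)$. Summing over $j$ and averaging over $H$ gives $\mathbb E[\sigma_a\mid U]\le2/L$.

Let $\pi(\sigma):=\prod_{a\in U}(1-1/L)L^{-\sigma_a}$. Since $-\log(1-1/L)\le2/L$,
$$\mathbb E\log\frac1{\pi(\sigma)}\le\frac{2+2\log L}{L}\,\mathbb E|U|\le\frac{4pn\log L}{L}.\tag{5}$$

Apply Lemma C.3 conditionally on $U$ and the background, and take expectations. By (3), (4) and (5),
$$\frac\delta4\,\mathbb E|R\setminus P|\le8\delta p\cdot\frac{6Lpn}\varepsilon+\frac{4pn\log L}L.$$
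Substituting $\delta=\varepsilon/(4k)$ proves the theorem. ∎

## D Analysis of Closure Filter

The running time in Theorem 3.2 follows from (F2). For $a\in R_1$, the set $T=\{v:y_v\le y_a\}$ satisfies $f(a)/2\le f(T)=y(T)\le|T|\,y_a$. Hence
$$0\le f(a)\le2ny_a\qquad(a\in R_1).\tag{6}$$

**Lemma D.1.** *$\mathbb E|R_2|\ge pn/2$. Consequently, $\mathbb E|P|=\Omega(\varepsilon n/\log^3n)$.*

*Proof.* Given $a\in R$, Lemma B.1(b,c) bounds the mean of $f(a)-G_R(\{a\})$ by $pf(a)$. By Markov's inequality, $\mathbb E|R\setminus R_1|\le2p\cdot pn$.

We next bound the loss in step 3. For $X\subseteq V$ and $i\in\mathbb Z$, let
$$X_i:=\{a\in X:f(a)\le2n2^i\},\qquad X_i^0:=\{a\in X:f(a)\le2^i\}.$$
Let $S_i(X)$ be the smallest minimizer over $S\subseteq V$ of
$$\phi(S):=2^{-i}f(S)-3|S\cap X_i|+\kappa|S\setminus X_i|.$$
Comparing it with $X_i^0$ gives
$$\kappa|S_i(X)\setminus X|\le3|X_i\setminus X_i^0|+2^{-i}\sum_{a\in X^0_i}f(a).$$
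Over all $i$, each $a\in X$ contributes at most $3(\log n+2)+2\le5\log n$ to the right side. So $W(X):=\bigcup_iS_i(X)\setminus X$ has at most $5|X|\log n/\kappa$ elements.

Suppose step 3 deletes $h$ because of class $i$. We claim that $h\in W(X)$ for $X=R\setminus\{h\}$.

Let $S=S_i(X)$ and $Y=T_i\setminus S$. By (6), $T_i\setminus\{h\}\subseteq X_i$. By submodularity and (F2),
$$f(S\cup Y)-f(S)\le f(T_i)-f(T_i\cap S)\le y(Y)\le2^i|Y|.$$
If $Y\setminus\{h\}\ne\emptyset$, then $\phi(S\cup Y)-\phi(S)\le|Y|-3|Y\setminus\{h\}|+\kappa<0$, which is impossible. Hence $T_i\setminus\{h\}\subseteq S$. The optimality of $S$ also gives $C^V_{\kappa2^i}(S)=S$. Lemma B.1(a) now yields $h\in S$, proving the claim.

The event $h\in R$ is independent of $R\setminus\{h\}$. Therefore
$$\mathbb E|R_1\setminus R_2|\le\sum_h\Pr\big[h\in R,\ h\in W(R\setminus\{h\})\big]=\frac p{1-p}\,\mathbb E|W(R)|\le\frac{pn}{10}.$$
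Thus $\mathbb E|R_2|\ge pn/2$. Step 4 keeps at least a $1/\lceil5\log n\rceil$ fraction of $R_2$. ∎

**Lemma D.2.** *$P$ is $(1-\varepsilon)$-monotone with probability at least $1-n^{-2}$.*

*Proof.* For $A\subseteq V$ with $f(A)>0$, call $h\notin A$ *light for $A$* if $x^V(A,h)\le2\kappa f(A)/|A|$. The total charge of the light elements in $R$ has mean at most $pf(A)$. By (F3), it exceeds $\varepsilon f(A)/2$ with probability at most $2^{-\varepsilon|A|/(4\kappa)}=n^{-4|A|}$. With probability at least $1-n^{-2}$, this happens for no $A$. Assume so.

Let $A\subseteq B\subseteq P$ with $f(A)>0$. By (6), some element of $A$ has a class. Let $i$ be the highest class in $A$, and let $A_1$ be the elements of $A$ in that class. Then $f(A_1)\ge y(A_1)\ge2^{i-1}|A_1|$.

Every $h\in B\setminus A_1$ survived step 3. So $x^V(A_1,h)\le\kappa2^i$, and $h$ is light for $A_1$. Lemma B.1(c) gives $f(B)\ge(1-\varepsilon/2)f(A_1)$.

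The elements of $A\setminus A_1$ have $y_a\le2^i/n^5$. By (6),
$$f(A)\le f(A_1)+2^{i+1}/n^3\le(1+\varepsilon/2)f(A_1).$$
Hence $f(B)\ge(1-\varepsilon)f(A)$. ∎

Lemmas D.1 and D.2 prove Theorem 3.2.

## E Proof of Theorem 3.3

### E.1 Recovery Gadgets

**Lemma E.1.** *Let $s\ge4$ and $N\ge4s^2$ be integers. Let $X$ and $Y$ be disjoint sets with $|X|=\ell:=N^{4s}$ and $|Y|\le N$. There is a non-negative submodular function $g$ on $X\cup Y$ such that:*

*(a) $g$ is monotone on $X$, and $g(S)\le g(S\cap X)\le\min\{|S\cap X|,sN\}$ for all $S$;*

*(b) $g(A)=|A|$ for all $A\subseteq X$ with $|A|\le s$;*

*(c) for every non-empty $Q\subseteq Y$, every subset of $X$ of size at least $\ell/N$ contains an $s$-set $E$ with $g(E\cup Q)\le3$.*

*Proof.* For each $h\in Y$, draw $\ell(2N)^s$ independent uniform $s$-subsets of $X$. Call them the *edges labelled $h$*. There are at most $J:=\ell N(2N)^s$ edges in total, counted with multiplicity. Let $M:=s^2N$. We need two properties.

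*Density: every subset of $X$ of size at least $\ell/N$ contains an edge of every label.* A fixed such set contains a random edge with probability at least $(2N)^{-s}$. So density fails with probability at most $N2^\ell e^{-\ell}<1/2$.

*Sparsity: every $T\subseteq X$ with $|T|\le2M$ contains at most $|T|/(s-2)$ edges.* For $1\le t\le2M$ and $a=\lceil t/(s-2)\rceil$, the probability that some $t$-set contains at least $a$ edges is at most
$$\ell^tJ^a(t/\ell)^{sa}\le\big(\ell^{s-2}J(2M/\ell)^s\big)^a=\big(N(4s^2N^2)^s/\ell\big)^a\le N^{-3}.$$
So sparsity fails with probability at most $2MN^{-3}<1/2$.

Fix edges with both properties. Let $\eta(T)$ count the edges that lie in $T$ together with their label. This function is supermodular, so
$$\phi(T):=|T\cap X|+s|T\cap Y|-(s-3)\eta(T)$$
is submodular. By sparsity,
$$\phi(T)\ge|T\cap X|/s+s|T\cap Y|\qquad\text{whenever }|T\cap X|\le2M.\tag{7}$$

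Call $T$ *admissible* if $|T\cap X|\le M$. Let $r(S)$ be the minimum of $sN$ and of $\phi(T)$ over admissible $T\supseteq S$. Then $r$ is monotone.

We check submodularity for two sets $S_1,S_2$. If one of them has value $sN$, monotonicity suffices. Otherwise, let $T_1,T_2$ attain their values. Then $r(S_1\cap S_2)\le\phi(T_1\cap T_2)$. Also $r(S_1\cup S_2)\le\phi(T_1\cup T_2)$, because either $T_1\cup T_2$ is admissible or (7) gives $\phi(T_1\cup T_2)\ge sN$. The submodularity of $\phi$ finishes the check.

By (7), $r(Q)=s|Q|$ for $Q\subseteq Y$. Hence $g(S):=r(S)-s|S\cap Y|$ is non-negative and submodular, and adding an element of $Y$ never increases it. Property (a) follows.

For (b), an admissible $T\supseteq A$ has $\phi(T)=|T|$ if it avoids $Y$, and $\phi(T)\ge s$ otherwise.

For (c), take an edge $E$ inside the given set with a label $h\in Q$. Then $g(E\cup Q)\le\phi(E\cup\{h\})-s\le3$. ∎

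**Lemma E.2.** *Let $d$ be a positive integer, and let $Y$ and $I$ be finite sets with $|I|\ge|Y|\ge1$. There are sets $Y_\alpha\subseteq Y$ $(\alpha\in I)$ of size at most $2d^2$ such that every $Q\subseteq Y$ with $|Q|\ge|Y|/d$ is disjoint from fewer than $|I|/d$ of them.*

*Proof.* Form each $Y_\alpha$ from $2d^2$ independent uniform draws. A fixed $Q$ avoids a fixed collection of at least $|I|/d$ of these sets with probability at most $e^{-2|I|}$. There are at most $4^{|I|}$ choices of $Q$ and the collection. ∎

### E.2 The Construction

Fix an integer $s\ge4$ with $m+7/s<m'$. Fix a power of two $d_1\ge4$ with $d_1\ge192s^2\log d_1$. For *scales* $u\ge1$, define
$$d_{u+1}:=d_u^{8s},\qquad N_u:=d_u^3,\qquad\ell_u:=N_u^{4s},\qquad t_u:=\log\ell_u.$$
Then $N_{u+1}=\ell_u^2$ and $t_{u+1}=96s^2\log d_u\le d_u/2$.

The ground set consists of disjoint *levels* $V_1,\dots,V_K$ with $|V_j|=2^j$. Each element of $V_j$ costs $2^{-j}$, so each level has total cost 1. Take the largest $K$ with $2^{K+1}-2\le n$. Any remaining elements are dummies of total cost 1 that do not affect $f$.

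For each pair $(j,u)$ with $t_u<j$, build a function $g_{j,u}$ as follows.

1. Split $V_j$ into $2^{j-t_u}$ blocks of size $\ell_u$.
2. For each level $i\ge1$ with $t_u\le j-i<t_{u+1}$, there are at least $|V_i|$ blocks. Use Lemma E.2 with $d=d_u$ to assign a subset of $V_i$ to each block.
3. Each block $X$ has now received a set $Y$ of at most $2d_u^2t_{u+1}\le N_u$ elements. Place the gadget of Lemma E.1 with $N=N_u$ on $X\cup Y$.
4. Let $g_{j,u}$ be the sum of these gadgets.

By Lemma E.1(a) and $sN_u/\ell_u\le1/N_u$,
$$0\le g_{j,u}(S)\le g_{j,u}(S\cap V_j)\le\min\{|S\cap V_j|,\ 2^j/N_u\}.\tag{8}$$

Define
$$f_j(S):=\sum_{u:\,t_u<j}s^u\big[m\,g_{j,u}(S\cap V_j)+(1-m)\,g_{j,u}(S)\big],\qquad f:=\sum_jW_jf_j,$$
where $W_j:=1+\max_S\sum_{i<j}W_if_i(S)$.

Each bracket is submodular. It lies between $m$ and $1$ times the monotone function $g_{j,u}(S\cap V_j)$. Hence $f$ is non-negative, submodular and $m$-monotone, and $f(\emptyset)=0$.

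**Lemma E.3.** *Let $P$ be $m'$-monotone, and let $p_j:=|P\cap V_j|/2^j$. If $t_u\le j-i<t_{u+1}$, then $\min\{p_i,p_j\}<3/d_u$.*

*Proof.* Suppose not. Write $d=d_u$ and $Q=P\cap V_i$, and consider the blocks of $g_{j,u}$. In at least a $2/d$ fraction of them, $P$ has density at least $1/d$. Less than a $1/d$ fraction of them received no element of $Q$. So at least a $1/d$ fraction are dense and received an element of $Q$.

In each of these blocks, choose an $s$-subset of $P$ by Lemma E.1(c). Let $A$ be the union of these subsets, and let $B:=A\cup Q\subseteq P$. Then
$$|A|\ge\frac{s2^j}{d\ell_u},\qquad g_{j,u}(A)=|A|,\qquad g_{j,u}(B)\le\frac{3|A|}s.$$
In particular, $f(A)\ge F:=W_js^u|A|$. We bound the contributions to $f(B)/F$ using (8).

- Scale $u$ of level $j$ contributes at most $m+3/s$.
- Scales $v<u$ of level $j$ contribute at most $\sum_{v<u}s^{v-u}\le2/s$.
- Scales $v>u$ of level $j$ contribute at most $\sum_{v>u}s^{v-u-1}d\ell_u/N_v\le2d\ell_u/N_{u+1}\le1/s$. Here we use $N_{v+1}\ge2sN_v$ and $N_{u+1}=\ell_u^2$.
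- Lower levels contribute at most $W_j/F\le1/s$.
- Higher levels contribute nothing, since $B$ avoids them.

Thus $f(B)\le(m+7/s)F<m'f(A)$, a contradiction. ∎

*Proof of Theorem 3.3.* Let $P$ be $m'$-monotone, and let $j^*$ maximize $p_j$. Lemma E.3 and $t_{u+1}=96s^2\log d_u$ give
$$p_i\le3\cdot2^{-|i-j^*|/(96s^2)}\qquad\text{whenever }|i-j^*|\ge t_1.$$
Hence $\sum_ip_i=O_s(1)$, and so $c(P)=O_s(1)$. On the other hand, $c(V)\ge K=\Omega(\log n)$. ∎

*Proof of Corollary 3.3.1.* Choose $P$ uniformly from the $O(\log n)$ parts given by Corollary 3.1.1. By subadditivity, $\mathbb Ef(O\cap P)=\Omega(f(O)/\log n)$ for every set $O$. If $O$ is feasible, then so is $O\cap P$. This proves the lower bound on the quality.

For the upper bound, use the function constructed above. By Lemma E.1(b), $f(v)>0$ for every $v\in V_j$ with $j>t_1$. A knapsack into which only $v$ fits forces $\Pr[v\in P]\ge\gamma$. Therefore $\gamma(K-t_1)\le\mathbb E\sum_jp_j=O_s(1)$. ∎
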